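# Smoothing by Load Variation in a Proximal Model of Time-Varying Optimal Power Flow: Tight Error Bound, Merging Threshold, and Exact Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how load variation helps local search in time-varying optimal power flow (OPF). We use the proximal model of Mulvaney-Kemp, Fattahi, and Lavaei, in which an $L$-smooth objective in $n$ variables is tilted by a random walk with increments of size at most $r$, and the ramping penalty sets a step size $\eta$. Under their assumption that the objective is $\mu$-one-point strongly convex after convolution with the noise, we reduce the squared error bound for small $\eta$ from order $\eta^2r^2(\eta\mu)^{-4}$ to the optimal order $\eta^2r^2(\eta\mu)^{-3}$. We then prove that, with high probability, all trajectories from a ball merge exponentially fast if the convolved objectives are $\mu$-strongly convex on average over time and $\eta<\mu^2/(16nL^3)$. For $n\ge4$, $L\ge60\mu$ and $\eta L\le1$, this threshold is sharp up to an absolute constant. Finally, we replace the random walk by perturbations that are reversed at the next step. Under one-point convexity of the convolution, a local basin condition, and a similar step-size condition, all trajectories from a large ball then converge exactly to the global solution with high probability.

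**Index Terms**

Optimal power flow, time-varying optimization, proximal methods, smoothing, synchronization

## I. Introduction

System operators re-solve the optimal power flow (OPF) problem every few minutes as demand changes. The problem is nonconvex and can have many spurious (non-global) local solutions [2]. Nevertheless, Mulvaney-Kemp, Fattahi, and Lavaei [1] observed on a 39-bus system that local search, started at 16 different local solutions, produces trajectories that merge into the best one. They related this to a backward-in-time mapping that resembles stochastic gradient ascent on a smoothed objective. Their main theorem bounds the distance between the final point and the global solution. It does not show that trajectories merge, and the neighborhood it provides contains every spurious solution when the step size is small.

One line of research explains escape through deterministic variation. The papers [3], [4] pass to a continuous-time limit and give conditions under which a trajectory jumps to a global solution and tracks it. They do not treat random variation at a fixed step size.

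A second line studies smoothing by noise. Kleinberg, Li, and Yuan [5] introduced one-point convexity of the convolved objective to analyze stochastic gradient descent (SGD), and related perturbation schemes appear in [6], [7]. These methods take explicit steps from a fixed initial point. In OPF the step is implicit, and the initial local solutions themselves depend on the load. The analyses of stochastic proximal steps in [8], [9] and of tracking under drift in [10] assume convex objectives.

The merging of trajectories under common noise is known as synchronization, and it is studied for stochastic differential equations in [11]. Covering arguments and time reversal are established tools for stochastic flows [12], [13], and we borrow both ideas.

In this work, we first give a tight form of the main theorem of [1] under its smoothness and convexity assumptions (Theorem 1). We then prove that trajectories merge when the convolved objectives are strongly convex on average and $\chi=n\eta L^3/\mu^2$ is small (Theorem 2). A counterexample shows that, for $n\ge4$ and $L\ge 60\mu$, this condition is necessary up to a constant (Theorem 3). Lastly, we give an anticorrelated variation that leads to exact convergence under a local basin condition (Theorem 4). All results concern the surrogate model of [1], and we do not verify its assumptions for particular networks.

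## II. Mathematical Model of Time-Varying OPF

### A. Trajectories and the Backward Mapping

In [1], the power flow equations are eliminated, the inequality constraints are penalized, and the ramping limits are replaced by a proximal term. The resulting problem at time $k$ is

$$\min_{z\in\mathbb R^n}\ \Gamma_k(z)+\frac1{2\eta}\|z-z_{k-1}\|^2. \tag{1}$$

A *trajectory* is any sequence of stationary points of these problems, that is, any solution of

$$z_{k-1}=M_k(z_k):=z_k+\eta\nabla\Gamma_k(z_k),\qquad k=1,\dots,T. \tag{2}$$

If $\nabla\Gamma_k$ is $L$-Lipschitz and $\eta L<1$, then $M_k$ is a bijection and

$$(1-\eta L)\|x-y\|\le\|M_k(x)-M_k(y)\|\le(1+\eta L)\|x-y\|. \tag{3}$$

### B. Load Variation and Assumptions

As in [1, (12)], the gradient is the sum of a deterministic part $g_k$ and accumulated noise:

$$\nabla\Gamma_k(z)=g_k(z)-S_k,\qquad S_k=\sum_{\tau=k}^{T-1}\omega_\tau. \tag{4}$$

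The $\omega_\tau$ are independent with a common law $W$ of mean zero. They satisfy $\|\omega_\tau\|\le r$, and we write $\sigma^2=\mathbb E\|\omega_\tau\|^2$. The gradient of the convolved objective is $\bar g_k(y)=\mathbb E_{\omega\sim W}[g_k(y-\eta\omega)]$.

*Assumption 1 (Smoothness):* Each $g_k$ is Lipschitz with constant $L+(T-k)l$.

*Assumption 2 (Implicit One-Point Convexity):* There exist $z^*$ and $\mu>0$ such that, for all $k$ and $y$,

$$\langle\bar g_k(y),y-z^*\rangle\ge\mu\|y-z^*\|^2. \tag{5}$$

These follow from Assumptions 1 and 2 of [1] with $\mu=c-c'>0$. There, $z^*$ is the global minimizer of $\Gamma_T$. Our merging result replaces Assumption 2 by the following.

*Assumption 3 (Implicit Convexity on Average):* There exist real numbers $\mu_k$ with $\frac1T\sum_{k=1}^T\mu_k\ge\mu>0$ such that, for all $k$, $x$ and $y$,

$$\langle\bar g_k(x)-\bar g_k(y),x-y\rangle\ge\mu_k\|x-y\|^2.$$

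Neither of Assumptions 2 and 3 implies the other. Assumption 3 compares all pairs of points, but it allows the minimizers to drift and some $\mu_k$ to be negative. Throughout, we write

$$\lambda=\eta\mu,\qquad \kappa=L/\mu,\qquad \chi=n\eta L^3/\mu^2.$$

The hypotheses of each theorem below imply $\kappa\ge1$.

### C. The Existing Bound

For a fixed terminal point $z_T$, Theorem 1 of [1] states that

$$\|z_T-z^*\|^2\le\frac1{1-2\eta^2L}\left(\mathcal D+\frac{\mathbb E\|z_0-z^*\|^2+8\eta^2r^2T^2}{(1+\lambda)^{T-1}}\right), \tag{6}$$

with an explicit constant $\mathcal D\ge16\eta^2r^2\lambda^{-4}$. Its hypothesis is $2\eta^2L<1$, but the derivation in [1, (53)] carries an extra factor $\eta$ and actually requires $2\eta L<1$. We therefore make comparisons for $\eta L\le1$.

Fixing $z_T$ makes $z_0$ random. Even for $g_k(z)=\mu(z-z^*)$, one has $\mathbb E\|z_0-z^*\|^2\ge\eta^2\sigma^2(1+\lambda)^{2T-4}$ for $T\ge2$. Hence the right side of (6) diverges as $T\to\infty$ whenever $\sigma>0$.

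## III. Theoretical Analysis of the Trajectories

### A. Distance to the Global Solution

**Theorem 1:** *Under Assumptions 1 and 2, let $\eta>0$ be arbitrary and define*

$$\mathcal E=\eta\sigma\left(\lambda^{-3/2}+\eta L\lambda^{-1}+\eta l\lambda^{-2}\right).$$

*There is a random variable $\Xi\ge0$, depending only on the noise, such that every trajectory satisfies*

$$\|z_T-z^*\|\le(1+\lambda)^{-T}\|z_0-z^*\|+\Xi. \tag{7}$$

*Moreover, $\mathbb E[\Xi^2]\le\mathcal E^2$, and $\Xi\le\mathcal E+\eta r\lambda^{-3/2}\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$. Conversely, for $g_k(z)=\mu(z-z^*)$ and $z_0=z^*$,*

$$\lim_{T\to\infty}\mathbb E\|z_T-z^*\|^2=\frac{\eta^2\sigma^2}{\lambda^3(2+\lambda)}. \tag{8}$$

All proofs are given in the Appendix. Inequality (7) covers every initial point and every choice of stationary points, including the fixed-endpoint setting of (6). In squared distance, the initial error decays as $(1+\lambda)^{-2T}$ instead of $(1+\lambda)^{-T}$.

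If $\eta L\le1$ and $\eta l\le1$, then $\mathcal E/\sqrt{\mathcal D}\le(\sqrt\lambda+\eta L\lambda+\eta l)/4<1$. As $\eta\to0$ with $L$, $l$ and $\mu$ fixed, this ratio tends to zero, and $\mathcal E^2$ matches (8) within a factor $2+o(1)$. The order of $\mathcal D$ is the one obtained for arbitrary drift in [10], and the gain comes from cancellation in the random walk.

*Remark 1:* The paper [1] lets $W$ depend on the state. Inequality (7) and the bound on $\mathbb E[\Xi^2]$ remain valid in that case. Their proofs need only that all noise laws have second moment at most $\sigma^2$ and that the $\omega_\tau$ are centered and uncorrelated.

By (16) below, every stationary point of $\Gamma_T$ lies within $\kappa\eta\sigma$ of $z^*$. This radius is the second term of $\mathcal E$, and it is less than $\sqrt{\mathcal D}$ when $\eta L\le1$. Thus neither (6) nor (7) distinguishes between local solutions, which motivates the remaining results.

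### B. Merging of Trajectories

**Theorem 2:** *Suppose that Assumption 1 holds with $l=0$, that Assumption 3 holds, and that $\chi<1/16$. Fix $\hat z_0\in\mathbb R^n$, $\delta\in(0,1)$, and a positive $R\ge\eta rT^2$. With probability at least $1-\delta$, all pairs of trajectories that start within distance $R$ of $\hat z_0$ satisfy*

$$\|z_T-z_T'\|\le8R\exp\left(-(1-4\sqrt\chi)\lambda T+\eta L\sqrt{2T\,(4n+\log(1/\delta))}\right). \tag{9}$$

This bound has no error floor. It also holds for all initial points simultaneously, so they may depend on the noise. In particular, every trajectory from the ball becomes indistinguishable from the best such trajectory, which is the behavior reported in [1].

The proof shows that $M_1\circ\cdots\circ M_T$ is expansive down to exponentially small scales, a property argued informally in [1, Section IV]. The exponent in (9) is optimal to leading order as $\chi\to0$, since the quadratic in Theorem 1 contracts by exactly $(1+\lambda)^{-T}$.

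*Remark 2:* The proof uses only that $\|S_k\|\le rT$ and that $S_k-\omega_k$ is a function of $\omega_{k+1},\dots,\omega_{T-1}$. Hence Theorem 2 also covers independent and mean-reverting loads, given by $S_k=\omega_k+aS_{k+1}$ with $S_T=0$ and $|a|\le1$.

### C. Necessity of the Step-Size Condition

The analysis of SGD in [5] uses the dimension-free scale $\eta<\mu/L^2$, whereas Theorem 2 asks for a step smaller by a factor of order $n\kappa$. The next result shows that this factor is necessary.

**Theorem 3:** *Let $n\ge4$, $L\ge60\mu$, $r>0$, $\eta L\le1$ and $\chi\ge32000$. There exist a law $W$, smooth functions $V_1,V_2,\dots$, two initial points, and a constant $c_0>0$, none depending on $T$, with the following properties.*

- *The fields $g_k=\nabla V_k$ satisfy Assumption 1 with $l=0$, Assumption 2, and Assumption 3 with $\mu_k=\mu$.*
- *For every $T$ and every realization of the noise, the two trajectories satisfy $\|z_T-z_T'\|\ge c_0$.*

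In this parameter range, the threshold for merging is therefore $\eta\asymp\mu^2/(nL^3)$. We have not optimized the constants, and $c_0$ may be very small.

The obstruction comes from the implicit step, which evaluates the curvature at a point that already reflects the current load. In the construction, most coordinates store recent loads, and the curvature along one coordinate is correlated with what is stored. This curvature is positive after convolution, yet negative on average along the trajectory.

### D. Exact Convergence Under Balanced Variation

By (8), a random walk leaves an error that no analysis can remove. The paper [1] suggests injecting synthetic variation into a static problem, but gives no sequence with a guarantee. We consider a fixed objective with gradient $g$ and the variation

$$\nabla\Gamma_k=g+\xi_k-\xi_{k-1},\qquad k\ge1. \tag{10}$$

Here $\xi_1,\dots,\xi_T$ are independent with law $W$, and $\xi_k=0$ for $k=0$ and for $k>T$. Each perturbation is thus reversed at the next step.

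**Theorem 4:** *Let $g$ be $L$-Lipschitz, let its convolution $\bar g$ satisfy (5), and let $r>0$. Suppose that, for some $\rho\in(0,1]$ and $\mu_0>0$,*

$$\langle g(z),z-z^*\rangle\ge\mu_0\|z-z^*\|^2\quad\text{whenever }\|z-z^*\|\le2\rho\eta r. \tag{11}$$

*Suppose also that $\chi\log(10\kappa/\rho)\le\rho^2/32$ and $(1+\lambda)^T\ge10\kappa/\rho$. Then, with probability at least $1-\exp(-\rho^2\mu/(8\eta L^2))$, every trajectory of (10) with*

$$\|z_0-z^*\|\le\tfrac1{10}\,\rho\eta r\,(1+\lambda)^{T-1}$$

*converges geometrically to $z^*$ as $k\to\infty$.*

This result needs only one-point convexity of the convolution. The basin in (11) may be much smaller than the region of radius $\kappa\eta\sigma$ in which spurious solutions can lie.

The variation (10) and the change of variables in the proof are those of anticorrelated noise injection [7]. For explicit steps and a single initial point, neighborhood bounds for the resulting iteration are given in [6]. Theorem 4 treats implicit steps and all initial points at once.

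## IV. Illustrative Example

For $w>0$, consider

$$\Gamma(z)=\sum_{i=1}^n\left(\frac\mu2z_i^2+10\mu w^2\big(1-\cos(z_i/w)\big)\right).$$

Let the noise have independent coordinates equal to $\pm\pi w/(2\eta)$ with equal probability. Then $\bar g(y)=\mu y$, $L=11\mu$ and $\chi=1331n\lambda$. The global minimizer is $z^*=0$. There are at least $3^n$ local minimizers, all in $[-10w,10w]^n$. Three load profiles give three different outcomes.

- With constant load, every local minimizer is a constant trajectory.
- With the random walk (4) and $\chi<1/16$, trajectories merge by Theorem 2. Each coordinate stays within $10w$ of its value for the purely quadratic problem. By (8), its root-mean-square size for large $T$ is of order $w\lambda^{-3/2}$, so merging does not imply optimality.
- With the balanced variation (10), condition (11) holds for $\rho=n^{-1/2}$ and $\mu_0=\mu$. For small $\lambda$ and large $T$, Theorem 4 shows that, with high probability, the trajectories from all local minimizers converge to $z^*$.

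## V. Conclusion

This paper analyzes the smoothing effect of load variation in a proximal model of time-varying OPF. Under one-point convexity of the convolved objective, we obtain an error bound of optimal order for small step sizes. Under strong convexity on average, we prove that trajectories merge below the step size $\mu^2/(16nL^3)$, and we show that this order is sharp for $n\ge4$ and $L\ge60\mu$. With balanced variation, a local basin condition, and a small step size, the trajectories reach the global solution with high probability. It remains open whether smoother objectives or nondegenerate noise remove the dependence on $n$.

## Appendix: Standard Tools

We use three known facts.

- *Azuma–Hoeffding inequality* [14]. If martingale differences $N_j$ lie, conditionally on the past, in intervals of lengths $c_j$, then
$$\mathbb P\Big(\sum_jN_j\le-t\Big)\le\exp\Big(-2t^2\Big/\sum_jc_j^2\Big). \tag{12}$$
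- *Bounded differences* [14]. If a function $F$ of independent variables changes by at most $c_j$ when the $j$th variable changes, then
$$\mathbb P(F\ge\mathbb EF+t)\le\exp\Big(-2t^2\Big/\sum_jc_j^2\Big). \tag{13}$$
- *Nets* [15]. A ball of radius $R$ in $\mathbb R^n$ has an $\varepsilon$-net of size at most
$$(1+2R/\varepsilon)^n. \tag{14}$$

We also set $q=1/(1+\lambda)$ and note that

$$\sum_{j\ge m}q^{j+1}=\frac{q^m}\lambda,\qquad\sum_{j\ge0}jq^{j+1}=\frac1{\lambda^2},\qquad\sum_{j\ge1}q^{2j}=\frac1{\lambda(2+\lambda)}. \tag{15}$$

## Appendix: Proof of Theorem 1

Let $L_k=L+(T-k)l$. Assumption 1 gives $\|g_k(y)-\bar g_k(y)\|\le L_k\eta\sigma$. Together with (5), this yields

$$\langle g_k(y),y-z^*\rangle\ge\mu\|y-z^*\|^2-L_k\eta\sigma\|y-z^*\|. \tag{16}$$

Put $e_k=z_k-z^*$, so that $e_{k-1}=e_k+\eta g_k(z_k)-\eta S_k$. Taking the inner product with $e_k$ and using (16) gives

$$(1+\lambda)\|e_k\|\le\|e_{k-1}\|+\eta\big(\|S_k\|+\eta\sigma L_k\big).$$

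This is trivially true if $e_k=0$. Iterating it proves (7) with

$$\Xi=\eta\sum_{j=0}^{T-1}q^{j+1}\big(\|S_{T-j}\|+\eta\sigma(L+jl)\big).$$

We have $\mathbb E\|S_{T-j}\|^2=j\sigma^2$. By (15) and the Cauchy–Schwarz inequality, $\sum_j\sqrt j\,q^{j+1}\le\lambda^{-3/2}$. Minkowski's inequality therefore gives $(\mathbb E\,\Xi^2)^{1/2}\le\mathcal E$.

Changing $\omega_{T-m}$ changes $\Xi$ by at most $2\eta rq^m/\lambda$. The squares of these numbers, for $m\ge1$, sum to at most $2\eta^2r^2\lambda^{-3}$. The tail bound follows from (13).

In the quadratic case, $e_k=q(e_{k-1}+\eta S_k)$ and $e_0=0$. Hence

$$e_T=\frac\eta\lambda\sum_{m=1}^{T-1}(q^m-q^T)\,\omega_{T-m},$$

and (8) follows from (15). □

## Appendix: Proof of Theorem 2

Since $\kappa\ge1$, we have $\eta L\le\chi<1/16$ and

$$\eta^2L^2\le\eta L\sqrt{n\eta L}=\lambda\sqrt\chi. \tag{17}$$

Write $M=M_1\circ\cdots\circ M_T$. We first treat a single pair of terminal points.

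**Lemma 1:** *For deterministic points $a\ne b$ and $t>0$, with probability at least $1-\exp(-t^2/(2L^2T))$,*

$$\|M(a)-M(b)\|\ge\|a-b\|\exp\big(\lambda T-\eta^2L^2T-4\eta L-\eta t\big).$$

*Proof.* Set $a_T=a$ and $a_{k-1}=M_k(a_k)$, and define $b_k$ likewise. By (3), the difference $\Delta_k=a_k-b_k$ never vanishes. Define

$$h_k=\frac{\langle g_k(a_k)-g_k(b_k),\Delta_k\rangle}{\|\Delta_k\|^2}\in[-L,L].$$

The term $S_k$ cancels in $\Delta_{k-1}$, so $\|\Delta_{k-1}\|\ge(1+\eta h_k)\|\Delta_k\|$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\log\frac{\|\Delta_0\|}{\|\Delta_T\|}\ge\eta\sum_{k=1}^Th_k-\eta^2L^2T. \tag{18}$$

Let $\mathcal F_j$ be generated by $\omega_j,\dots,\omega_{T-1}$, with $\mathcal F_T$ trivial. Then $a_k$, $b_k$ and $h_k$ are $\mathcal F_{k+1}$-measurable. For $k\le T-2$, we can write $a_k=\tilde a_k-\eta\omega_{k+1}$, where

$$\tilde a_k=a_{k+1}+\eta g_{k+1}(a_{k+1})-\eta S_{k+2}$$

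is $\mathcal F_{k+2}$-measurable. The same holds for $b_k$, and $\Delta_k=\tilde a_k-\tilde b_k$. As $\omega_{k+1}$ is independent of $\mathcal F_{k+2}$,

$$\mathbb E[h_k\mid\mathcal F_{k+2}]=\frac{\langle\bar g_k(\tilde a_k)-\bar g_k(\tilde b_k),\Delta_k\rangle}{\|\Delta_k\|^2}\ge\mu_k.$$

Apply (12) to the centered $h_k$ in the order $k=T-2,\dots,1$, with interval lengths $2L$. With the stated probability, $\sum_{k\le T-2}h_k\ge\sum_{k\le T-2}\mu_k-t$. For the last two indices, $h_k\ge-L\ge\mu_k-2L$. Hence $\sum_kh_k\ge\mu T-4L-t$, and (18) completes the proof. □

*Proof of Theorem 2:* Let $\hat z_k$ be the deterministic sequence defined by $\hat z_{k-1}=\hat z_k+\eta g_k(\hat z_k)$. By (3),

$$(1-\eta L)\|z_k-\hat z_k\|\le\|z_{k-1}-\hat z_{k-1}\|+\eta rT.$$

Since $\eta rT^2\le R$, every trajectory under consideration ends in the deterministic ball of radius $2R(1-\eta L)^{-T}$ about $\hat z_T$.

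Take an $\varepsilon$-net of this ball with $\varepsilon=R(1+\eta L)^{-T}$. We have $\log\frac{1+x}{1-x}\le9x/4$ on $[0,1/2]$. By (14), the net therefore has at most $N=5^n\exp(9n\eta LT/4)$ points.

Set $t=L\sqrt{2T\log(N^2/\delta)}$. A union bound shows that, with probability at least $1-\delta$, the inequality of Lemma 1 holds for all pairs in the net. By (17) and $\log25<4$,

$$\eta t\le3\sqrt\chi\,\lambda T+\eta L\sqrt{2T\,(4n+\log(1/\delta))}.$$

Let $E$ denote the exponential factor in (9). On the above event, all net points satisfy

$$\|a-b\|\le e^{1/4}E\,\|M(a)-M(b)\|.$$

Now choose net points $a$ and $b$ within $\varepsilon$ of $z_T$ and $z_T'$. By (3), $M(a)$ and $M(b)$ are within $R$ of $z_0$ and $z_0'$, respectively. Thus $\|M(a)-M(b)\|\le4R$. Moreover, (17) gives $\varepsilon\le R\exp(-\eta LT+\eta^2L^2T)\le RE$. Therefore

$$\|z_T-z_T'\|\le(4e^{1/4}+2)RE\le8RE.\qquad\square$$

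## Appendix: Proof of Theorem 3

The construction rests on the following deterministic inequality. It is in the spirit of the "be the leader" argument [16]: a prediction that already includes the current observation is correlated with that observation.

**Lemma 2:** *Let $\theta\in(0,1)$ and $\phi(Y)=\sqrt{\theta^{-1}+\|Y\|^2}$. Suppose that $Y=(1-\theta)Y^-+p+\nu$, where $\|p\|=1$ and $\|\nu\|\le\sqrt\theta/100$. Then*

$$\langle p,\nabla\phi(Y)\rangle\ge\phi(Y)-\phi(Y^-)+\sqrt\theta/20.$$

*Proof.* Put $Z=(1-\theta)Y^-$. Then $\langle p+\nu,\nabla\phi(Y)\rangle=\phi(Y)-\phi(Y^-)+A+B$, where

$$A=\phi(Y^-)-\phi(Z),\qquad B=\phi(Z)-\phi(Y)-\langle\nabla\phi(Y),Z-Y\rangle.$$

Let $\tau=\sqrt\theta\|Z\|$. Convexity gives $B\ge0$ and

$$A\ge\theta\langle\nabla\phi(Z),Y^-\rangle\ge\sqrt\theta\,\frac{\tau^2}{\sqrt{1+\tau^2}}.$$

If $\tau\ge1/4$, then $A\ge0.06\sqrt\theta$.

If $\tau<1/4$, every point $U$ on the segment from $Z$ to $Y$ has $\sqrt\theta\|U\|\le1.26$. There,

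$$\nabla^2\phi(U)\succeq\sqrt\theta\,(1+\theta\|U\|^2)^{-3/2}I\succeq0.2\sqrt\theta\,I.$$

Since $\|Y-Z\|\ge0.99$, it follows that $B\ge0.06\sqrt\theta$.

In both cases $A+B\ge0.06\sqrt\theta$. As $\|\nabla\phi\|\le1$, removing $\nu$ costs at most $0.01\sqrt\theta$. □

*Step 1: Parameters.* Define

$$d=\lfloor n/2\rfloor-1\ge n/5,\qquad\beta=(1+\eta L/2)^{-1},\qquad\theta=1-\beta^d.$$

Bernoulli's inequality gives $\theta\ge y/(1+y)$ with $y=d\eta L/2$. Here $y\ge\chi/(10\kappa^2)\ge3200/\kappa^2$, and $3200/\kappa^2<1$. Hence $\theta\ge1600/\kappa^2$, that is,

$$L\sqrt\theta/40\ge\mu. \tag{19}$$

*Step 2: Construction.* Split $z$ into scalars $x$ and $u$, blocks $X^1,\dots,X^d\in\mathbb R^2$, and one further coordinate if $n$ is odd. Let $\omega$ equal $\pm r$ along the $x$-axis with equal probability. Define

$$p(x)=\Big(\cos\frac{\pi x}{2\eta r},\ \sin\frac{\pi x}{2\eta r}\Big),\qquad Q(z)=\frac\mu2u^2+\frac L4\big(\|z\|^2-u^2\big).$$

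Fix a smooth, compactly supported $\Pi:\mathbb R^2\to\mathbb R^2$ that equals the identity near the closed unit ball.

Fix also a smooth even function $\psi$ such that $\psi(t)=t^2/2$ on $[-1,1]$, $|\psi''|\le1$, and $\psi'$ has compact support. It is obtained by integrating twice an even, compactly supported $\psi''$ that equals 1 on $[-1,1]$ and has integral zero.

Let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$. For small constants $\gamma,\varepsilon>0$, set

$$V_k(z)=Q(z)-\Big\langle p(x),\ \frac\gamma{\eta\beta}\Pi\big(X^{i(k)}\big)+\frac L2\varepsilon^2\psi(u/\varepsilon)\,\nabla\phi\big(X^{i(k)}/\gamma\big)\Big\rangle.$$

*Step 3: Assumptions.* Since $p(x+\eta r)+p(x-\eta r)=0$, we have $\bar g_k=\nabla Q$. Thus Assumptions 2 and 3 hold with $z^*=0$ and $\mu_k=\mu$.

The functions $p$, $\Pi$, $\psi$ and $\nabla\phi$ are bounded, as are their first two derivatives. The Hessian of the term containing $\Pi$ is therefore $O(\gamma)$, uniformly in $z$. In the Hessian of the term containing $\psi$, the $(u,u)$ entry is at most $L/2$ in absolute value. Its other entries are $O(\varepsilon)$ for fixed $\gamma$.

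Choosing first $\gamma$ and then $\varepsilon$ small enough gives

$$\|\nabla^2V_k\|\le L/2+\mu+L/4<L.$$

So Assumption 1 holds with $l=0$, and each initial point has a unique trajectory.

*Step 4: The blocks.* Start with $u_0=\varepsilon$ and all other coordinates zero. Put $Y_k=X_k^{i(k)}/\gamma$ for $k\ge1$, and $Y_k=0$ for $k\le0$. By (2), each block other than $X^{i(k)}$ is multiplied by $\beta$ at step $k$. Hence

$$Y_k=(1-\theta)Y_{k-d}+D\Pi(\gamma Y_k)^\top p(x_k)+\nu_k,$$

where

$$\nu_k=\frac{\beta\eta L\varepsilon^2}{2\gamma^2}\,\psi(u_k/\varepsilon)\,\nabla^2\phi(Y_k)\,p(x_k).$$

Let $C=\sup\|D\Pi\|$. We additionally require $\gamma\le\theta/(C+1)$, and then take $\varepsilon$ so small that $\|\nu_k\|\le\sqrt\theta/100$ always holds. By induction, $\|Y_k\|\le(C+1)/\theta$. Thus $\|\gamma Y_k\|\le1$ and $D\Pi(\gamma Y_k)=I$. The recursion then gives $\|Y_k\|\le2/\theta$.

Lemma 2 now applies to $H_k=\langle p(x_k),\nabla\phi(Y_k)\rangle$, whatever the values of $x_k$. We have $\phi(0)\le\phi(Y_k)\le\phi(0)+2/\theta$. Telescoping therefore yields, for $0\le j\le T$,

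$$\sum_{k=j+1}^TH_k\ge(T-j)\frac{\sqrt\theta}{20}-\frac{2d}\theta. \tag{20}$$

*Step 5: Separation.* The $u$-coordinate of (2) reads

$$u_{k-1}=(1+\lambda)u_k-\frac{\eta L}2\,\varepsilon\psi'(u_k/\varepsilon)H_k.$$

Since $|\psi'(t)|\le|t|$, $|H_k|\le1$ and $\eta L\le1$, all $u_k$ are positive. Whenever $u_k\le\varepsilon$,

$$u_{k-1}=\big(1+\lambda-\eta LH_k/2\big)u_k\le\exp\big(\lambda-\eta LH_k/2\big)u_k.$$

Let $j\le T$ be the last time at which $u_j\ge\varepsilon$. By (19) and (20),

$$u_T\ge\varepsilon\exp\Big(\sum_{k=j+1}^T\big(\eta LH_k/2-\lambda\big)\Big)\ge\varepsilon e^{-\eta Ld/\theta}.$$

Each $V_k$ is even in $u$, and the noise has no $u$-component. Replacing $u_k$ by $-u_k$ therefore gives a second trajectory. The theorem follows with $c_0=2\varepsilon e^{-\eta Ld/\theta}$. □

## Appendix: Proof of Theorem 4

Write $s=\eta r$ and $\Lambda=\log(10\kappa/\rho)$. The hypotheses give $\Lambda>2$ and $\lambda\le\eta L\le\chi<1/64$. With $y_k=z_k+\eta\xi_k$, the dynamics become

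$$y_{k-1}=y_k+\eta g(y_k-\eta\xi_k),\qquad y_0=z_0. \tag{21}$$

Let $v(y)=(y-z^*)/\|y-z^*\|$, with $v(z^*)=0$, and define

$$N(y,\xi)=\langle v(y),\,g(y-\eta\xi)-\bar g(y)\rangle.$$

For fixed $y$ and $\xi\sim W$, this variable has mean zero and lies in an interval of length $2Ls$. In particular, $|N|\le2Ls$. By (5), every solution of (21) satisfies, for $k\le T$,

$$\|y_{k-1}-z^*\|\ge(1+\lambda)\|y_k-z^*\|+\eta N(y_k,\xi_k). \tag{22}$$

*Step 1: A coarse bound.* Let $m$ be the least integer with $(1+\lambda)^m\ge10\kappa/\rho$, so that $1\le m\le T$. From (22) and (15),

$$\|y_k-z^*\|\le q^k\|z_0-z^*\|+2\kappa s.$$

The condition on $z_0$ and the minimality of $m$ give $\|y_k-z^*\|\le3\kappa s$ for $T-m\le k\le T$.

*Step 2: A fixed terminal point.* Run (21) backward from a deterministic point $a_T=a$. By (22),

$$\|a-z^*\|\le q^m\|a_{T-m}-z^*\|-\eta\sum_{j=0}^{m-1}q^{j+1}N(a_{T-j},\xi_{T-j}).$$

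Each $a_k$ depends only on $\xi_{k+1},\dots,\xi_T$, so the summands are martingale differences. Including the factor $\eta$, the squares of their interval lengths sum to at most $2\eta^2L^2s^2/\lambda$. By (12),

$$\|a-z^*\|\le q^m\|a_{T-m}-z^*\|+\rho s/2, \tag{23}$$

except with probability at most $\exp(-\rho^2\mu/(4\eta L^2))$.

*Step 3: All terminal points.* Take an $\varepsilon$-net of the ball of radius $3\kappa s$ about $z^*$, with $\varepsilon=\kappa s(1+\eta L)^{-m}$. Since $m\le1+2\Lambda/\lambda$, (14) bounds the logarithm of its size by

$$n(\log7+\eta Lm)\le n(3+2\kappa\Lambda)\le4n\kappa\Lambda=\frac{4\chi\Lambda\mu}{\eta L^2}\le\frac{\rho^2\mu}{8\eta L^2}.$$

Hence (23) holds at all net points with the probability stated in the theorem.

On this event, choose a net point $a$ within $\varepsilon$ of $y_T$. Each backward step is $(1+\eta L)$-Lipschitz, so $\|a_{T-m}-y_{T-m}\|\le\kappa s$. By Step 1, $\|a_{T-m}-z^*\|\le4\kappa s$. As $\varepsilon\le\kappa sq^m$, inequality (23) gives

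$$\|y_T-z^*\|\le5\kappa sq^m+\rho s/2\le\rho s.$$

*Step 4: Convergence.* For $k>T$, we have $z_k=y_k$ and $y_{k-1}=y_k+\eta g(y_k)$. Condition (11) and continuity imply $g(z^*)=0$.

Suppose that $\|y_{k-1}-z^*\|\le\rho s$. Then (3) gives $\|y_k-z^*\|\le2\rho s$, so (11) applies at $y_k$ and yields

$$(1+\eta\mu_0)\|y_k-z^*\|\le\|y_{k-1}-z^*\|.$$

By induction, $z_k$ converges geometrically to $z^*$. □
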